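# Long Steps and Exact Boundary Rates for the Adaptive Barrier Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange's adaptive barrier method minimizes $f(x)$ subject to $Ax=b$ and $x\ge 0$ with a fixed barrier constant. In practice each surrogate function receives a single Newton step, cut back to a fixed fraction of the distance to the boundary. Suppose that the initial level set is compact and that $f$ is either $C^3$ and convex, or real analytic. We prove that both the exact and the one-step method converge to a Karush–Kuhn–Tucker point, for every barrier constant and every step fraction below 1, with no nondegeneracy assumption. The one-step method is safeguarded by step halving and, for nonconvex $f$, by a positive semidefinite substitute for the Hessian. The multiplier estimates converge to the lexicographic max-min multiplier. We then find the rate of convergence to a boundary point when the convex function $f$ is linear, is quadratic, or has a Hessian at the limit that is positive definite on the null space of $A$. Every component of the $k$th iterate is asymptotic to a finite product $C\rho^k k^{-a_1}(\ln k)^{-a_2}(\ln\ln k)^{-a_3}\cdots$. Iterated logarithms of every depth occur.

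## 1. Introduction

Consider the problem of minimizing $f(x)$ over $x\in\mathbb R^n$ subject to $Ax=b$ and $x\ge0$. Lange [12] proposed to pass from a feasible $x^k>0$ to the feasible minimum point $x^{k+1}$ of

$$R(x\mid x^k)=f(x)+\mu\sum_i (x_i-x_i^k\ln x_i), \tag{1}$$

with $\mu>0$ fixed. His constraints include $\sum_i x_i=1$, which makes the linear term constant. We will not need that constraint. He proved convergence under nondegeneracy conditions and computed the linear rate at an interior minimum. Two gaps remained. The rate at a boundary minimum was left open, although such minima are the reason for having a barrier. In addition, his numerical example uses an algorithm that his theory does not cover, namely one Newton step on (1), shortened so that $x^{k+1}\ge\epsilon x^k$.

There is reason to distrust such a step. For linear $f$ it is an affine scaling step with weights $x_i$ in place of $x_i^2$. On degenerate linear programs, ordinary affine scaling and its dual estimates converge for step fractions up to $2/3$ [22]. Beyond $2/3$ the dual estimates can diverge [9], and at $0.999$ the iterates can converge to a nonoptimal vertex [14]. The usual entropy argument does not exclude similar failures for weights $x_i$. Since $\ln(1-z)\le -z$, oscillation might drive a component to 0 even though its reduced cost is negative on average.

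Theorem 4 shows that these failures never occur. If the initial level set is compact and $f$ is smooth and convex, or analytic, then the iterates and multiplier estimates of the safeguarded method converge for every step fraction, however degenerate the problem. Among the weights $x_i^p$, only Lange's choice $p=1$ has this property, even for linear programs.

Theorem 7 settles the boundary rate for both versions of the method. It covers all linear and convex quadratic objectives, as well as $C^3$ convex objectives satisfying Lange's Hessian condition. Each component obeys

$$x_i^k\sim C_i\,\rho_i^k\,k^{-a_{i1}}(\ln k)^{-a_{i2}}(\ln\ln k)^{-a_{i3}}\cdots,\qquad C_i>0,$$

with finitely many factors and an explicit $\rho_i$. Convergence is geometric under strict complementarity. Otherwise the error in $f$ is asymptotic to an explicit multiple of $k^{-2}$.

The exact method is an entropy-like proximal method. For convex $f$, convergence of its iterates is known without nondegeneracy, and so are various upper bounds on its rate [8, 10, 11]. For linear $f$ it is dual to the modified logarithmic barrier method, for which Powell [15] proved convergence to the center that appears in Theorem 4. The same center is the limit of the exponential penalty path [7]. The contrast between geometric and $1/k$ decay at the boundary is known for Bregman methods [2], and convergence of nonconvex Bregman iterates has recently been studied in [5, 6].

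For explicit steps, the closest results I know require nondegeneracy [4, 20], steps that are small in terms of the data [18], or other weights and a restricted step fraction [16]. Lange and Keys [13] give a safeguarded Newton step that ensures descent. Our proofs borrow two ideas from the affine scaling literature: error bounds [21] and the study of homogeneous problems near a degenerate face [22]. The main new device is an induction that removes one component at a time, so that only one reduced cost has to be controlled directly.

## 2. The algorithms and an example

**Notation.** Let $M=\{x:Ax=b\}$, and let $L$ be the null space of $A$. Products and quotients of vectors are componentwise, $u\cdot v$ is the inner product, $|u|=\sum_i|u_i|$, and $X$ is the diagonal matrix formed from $x$. For an index set $J$, let $M_J$ and $L_J$ consist of the vectors of $M$ and $L$ that vanish off $J$. The letters $a,\beta,C$ denote positive constants that may change from line to line.

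### 2.1. The two algorithms

We assume throughout that $x^0>0$ is feasible and that $\{x\in M:x\ge0,\ f(x)\le f(x^0)\}$ is compact.

The *exact method* takes a feasible minimum point of (1) as $x^{k+1}$.

The *one-step method* fixes $\epsilon\in(0,1)$ and computes

$$\delta^k=\arg\min_{\delta\in L}\ \nabla f(x^k)\cdot\delta+\tfrac12\delta^t\big[H_k+\mu (X^k)^{-1}\big]\delta .$$

Newton's method corresponds to $H_k=\nabla^2f(x^k)$. Starting from the largest $\alpha\le1$ with $x^k+\alpha\delta^k\ge\epsilon x^k$, the method halves $\alpha$ until

$$f(x^k+\alpha\delta^k)\le f(x^k)+\tfrac12\alpha\nabla f(x^k)\cdot\delta^k , \tag{2}$$

and then sets $x^{k+1}=x^k+\alpha_k\delta^k$. Observe that

$$-\nabla f(x^k)\cdot\delta^k=(\delta^k)^t\big[H_k+\mu(X^k)^{-1}\big]\delta^k. \tag{3}$$

Hence a Newton step is never halved when $f$ is linear or convex quadratic. We omit Lange's optional device of zeroing very small increments.

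### 2.2. A common form

Call positive vectors $x^k\in M$ a *scaled sequence*, with slacks $s^k$, costs $c^k$ and steps $h_k>0$, if

$$x^{k+1}-x^k=-h_kw^ks^k,\qquad s^k-c^k\in L^\perp, \tag{4}$$

the steps are bounded and have infinite sum, and one of the following holds for all $k$:

- *explicit type:* $w^k=x^k$ and $h_ks_i^k\le1-\epsilon$ for all $i$;
- *implicit type:* $w^k=x^{k+1}$ and $h_k$ is constant.

In either case $x_i^{k+1}=x_i^k\,\phi(h_ks_i^k)$, where $\phi(z)=1-z$ for the explicit type and $\phi(z)=1/(1+z)$ for the implicit type. The *clock* is a sequence $T_k$ with $T_{k+1}-T_k=h_k$. We write $\eta_k$ for any quantity that is $O(e^{-\beta T_k})$ for some $\beta>0$, and we put

$$g_k=\Big(\sum_iw_i^k(s_i^k)^2\Big)^{1/2}.$$

Finitely many initial terms may always be discarded.

The exact method has implicit type, with $h_k=1/\mu$, $s^k=\mu(x^k/x^{k+1}-\mathbf 1)$ and $c^k=\nabla f(x^{k+1})$. The one-step method has explicit type, with $h_k=\alpha_k/\mu$, $s^k=-\mu\delta^k/x^k$ and $c^k=\nabla f(x^k)+H_k\delta^k$. We will see that its steps are bounded below. In both methods $s^k$ estimates the multiplier of the constraint $x\ge0$.

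### 2.3. An example with other weights

For a linear objective $c\cdot x$ and $p\ge0$, consider the direction $-x^ps\in L$ with $s\in c+L^\perp$, and move the fraction $\gamma\in(0,1)$ of the way to the boundary. Apply this rule to minimizing $x_4$ subject to $x_1+x_2+x_3=x_4$ and $x\ge0$, a problem in the style of [9]. Start with $x_2=x_3$ and put $t=x_1/x_2$. Then

$$s=(y,y,y,1-y),\qquad \frac1y-1=\frac{t^p+2}{(t+2)^p}.$$

If $p<1$ and $t<1$, one step multiplies $x_1$ by $1-\gamma$ and $x_2$ by $1-\gamma t^{1-p}$. Thus $t$ tends to 0 geometrically and $x_2$ has a positive limit. The iterates miss the minimum.

If $p>1$ and $\gamma>2/(p+1)$, the equation $t^2(1-\gamma t^{p-1})=1-\gamma$ has a root $t=e^{-u}<1$. From this start the ratio alternates between $e^{-u}$ and $e^{u}$. The logarithms of the two values of $1/y-1$ differ by $F(pu)-pF(u)$, where $F(u)=\ln[(e^u+2)/(e^{-u}+2)]$. Since $F(0)=0$ and $F$ is strictly convex for $u>0$, this difference is positive. The multiplier estimates diverge.

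## 3. Convergence of the algorithms

For $w>0$, let $S_wc$ minimize $\sum_iw_is_i^2$ over $s\in c+L^\perp$. It is the only $s\in c+L^\perp$ with $ws\in L$, so (4) gives $s^k=S_{w^k}c^k$. A theorem of Dikin, Stewart and Todd [17, 19] states that for every subspace $L$ these linear maps satisfy

$$\sup_{w>0}\|S_w\|<\infty. \tag{5}$$

**Lemma 1.** *Fix $c$, and let $E(w)=\sum_iw_i(S_wc)_i^2$. There are a finite set $\mathcal F\subset c+L^\perp$ and a constant $C$ such that for every $w>0$ some $p\in\mathcal F$ satisfies $\sum_iw_i|p_i|\le CE(w)$. Consequently, uniformly in $w$,*

$$c\cdot(wS_wc')=E(w)\,\big[1+O(|c'-c|)\big]. \tag{6}$$

*Proof.* For each $J$, the projection of $c+L^\perp$ onto the components in $J$ is closed. Hence there is a $\theta>0$ with the following property for all $J$: if some $s\in c+L^\perp$ has $|s_i|<\theta$ on $J$, then some $p^J\in c+L^\perp$ vanishes on $J$. Let $\mathcal F$ contain one $p^J$ for each such $J$. For $s=S_wc$ and $J=\{i:|s_i|<\theta\}$,

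$$\sum_iw_i|p^J_i|\le C\sum_{i\notin J}w_i\le C\theta^{-2}E(w).$$

Since $wS_wu\in L$ for every $u$, the left side of (6) equals $E(w)+p^J\cdot\big(wS_w(c'-c)\big)$. Now apply (5). ∎

The error in (6) is relative, however small $E(w)$ may be. For this reason the next lemma needs no rate of convergence for the costs.

**Lemma 2.** *Suppose that a scaled sequence is bounded, or that it has explicit type and $M=L$. If $c^k$ converges, then $s^k$ converges.*

*Proof.* We use induction on $n$. It suffices to find one index $i$ for which $s_i^k$ converges. Indeed, choose $z\in L^\perp$ with $z_i=1$, or $z=0$ if there is no such vector. Then $s^k-c^k-(s_i^k-c_i^k)z$ lies in $L^\perp$ and has $i$th component 0. Deleting component $i$ therefore gives a scaled sequence in the projection of $M$. Its costs are the remaining components of the convergent sequence $c^k+(s_i^k-c_i^k)z$, and it inherits the hypotheses.

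Let $c=\lim c^k$. By (5) the slacks are bounded. We will find a number $\kappa$ and an affine function $m$ such that, for large $k$,

$$m(x^{k+1})\le q_k\,m(x^k)-ah_kE_k,\qquad |m(w^k)|\le CE_k . \tag{7}$$

Here $E_k$ is the quantity $E(w^k)$ for the cost $c-\kappa\mathbf 1$, and $q_k=\phi(h_k\kappa)$ is bounded away from 0 and $\infty$. With $Q_k=\prod_{j<k}q_j$, we will also have

$$m(x^k)=O(|x^k|),\qquad \ln(|x^k|/Q_k)=o(T_k),\qquad s^k-\kappa\mathbf 1=S_{w^k}(c^k-\kappa\mathbf 1). \tag{8}$$

*The case $M\ne L$.* Take $\kappa=0$. By (6), $c\cdot x^{k+1}=c\cdot x^k-h_kE_k[1+o(1)]$. Since $x^k$ is bounded, $c\cdot x^k$ has a limit $v$. Put $m(x)=c\cdot x-v$. For each $p\in\mathcal F$, the function $m(x)-p\cdot x$ is constant on $M$. Because $m(w^k)\to0$, we have $|m(w^k)|\le|p\cdot w^k|$ for large $k$, whether or not that constant is 0. Lemma 1 now gives (7). Since $|x^k|$ is bounded away from 0 and $\infty$, (8) holds as well.

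*The case $M=L$.* Now $w^k\in L$, so $S_{w^k}\mathbf 1=\mathbf 1$. For any fixed $\kappa$ and $m(x)=(c-\kappa\mathbf 1)\cdot x$, formula (6) gives

$$m(x^{k+1})-m(x^k)=-h_k\kappa\,m(w^k)-h_kE_k[1+o(1)]. \tag{9}$$

Let $\kappa_k=c\cdot x^k/|x^k|$ and $\bar s_k=s^k\cdot w^k/|w^k|=c^k\cdot w^k/|w^k|$. Summing (4) over the components gives $|x^{k+1}|=|x^k|\,\phi(h_k\bar s_k)$.

We claim that $\kappa_k$ converges. If not, fix $\kappa$ strictly between its lower and upper limits. Then $m(x^k)\le0<m(x^{k+1})$ for infinitely many $k$.

For the implicit type, $1+h\bar s_k>0$ and $\bar s_k=\kappa_{k+1}+o(1)$ imply $1+h\kappa>0$. But (9) gives $(1+h\kappa)m(x^{k+1})\le m(x^k)$, a contradiction.

For the explicit type, Jensen's inequality gives

$$c^k\cdot x^{k+1}=\sum_ix_i^ks_i^k(1-h_ks_i^k)\le\bar s_k|x^{k+1}|.$$

At the indices in question, $\kappa<\kappa_{k+1}\le\bar s_k+o(1)$, and therefore $1-h_k\kappa\ge\epsilon-o(1)$. But (9) gives $m(x^{k+1})\le(1-h_k\kappa)m(x^k)$, again a contradiction.

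Now take $\kappa=\lim\kappa_k=\lim\bar s_k$. For the explicit type, $1-h_k\kappa\ge\epsilon/2$ eventually. For the implicit type, boundedness of $x^k$ forces $\kappa\ge0$. In both cases $\ln\phi(h_k\bar s_k)-\ln q_k=o(h_k)$, which proves (8). Finally, (7) follows from (9), Lemma 1, and the identity $m(w^k)=p\cdot w^k$ for $p\in\mathcal F$.

*Conclusion of the proof.* Put $y^k=x^k/Q_k$, $m_k=m(x^k)/Q_k$ and $e_k=E_k/Q_k$. By (7),

$$m_{k+1}\le m_k-ah_ke_k,\qquad e_k\ge a\min\{|m_k|,|m_{k+1}|\}.$$

If $m_k$ were negative at some large $k$, then $|m_k|$ would grow exponentially in $T_k$, contrary to (8). Hence $m_k\ge0$ and $(1+ah_k)m_{k+1}\le m_k$. It follows that $m_k$ and $\sum_{j\ge k}h_je_j$ are $O(e^{-\beta T_k})$ for some $\beta>0$, which we now fix.

The same bound holds for $e_k$. This is immediate for constant steps. For the explicit type, the components of $y^j$ change by bounded factors while $T_k\le T_j\le T_k+1$. Thus $e_j\ge ae_k$ for these $j$, and their steps sum to at least 1.

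For both types $w^k\ge ax^k$. Hence (5) and (8) give

$$|s_i^k-\kappa|\le C(e_k/y_i^k)^{1/2}+C|c^k-c|.$$

If $k$ is large and $y_i^k\ge e^{-\beta T_k/2}$, the right side is uniformly small, and so $y_i^{k+1}\ge e^{-\beta h_k/2}y_i^k$. The inequality $y_i^k\ge e^{-\beta T_k/2}$ therefore persists from then on. By (8), it holds for the largest component at every large $k$. For such a component, $s_i^k\to\kappa$. ∎

**Lemma 3.** *In Lemma 2, let $c=\lim c^k$, $\sigma=\lim s^k$, $\kappa=\min_i\sigma_i$ and $J=\{i:\sigma_i=\kappa\}$.*

*(a) If $x^k$ is bounded, then $\sigma\ge0$, and $x_i^k=\eta_k$ whenever $\sigma_i>0$. If $M\neq L$, then $\kappa=0$.*

*(b) If $\sigma_i<\sigma_j$, then $x_j^k/x_i^k=\eta_k$.*

*(c) The vector $t^k=(s^k-\kappa\mathbf 1)_J$ satisfies $t^k-(c^k-c)_J\perp L_J$ and $t^k=O(|c^k-c|)+\eta_k$.*

*Proof.* Parts (a) and (b) follow from $x_i^{k+1}/x_i^k=\phi(h_ks_i^k)$. Note that $\kappa>0$ forces $x^k\to0$ and hence $M=L$.

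The orthogonality in (c) holds because $s^k-\sigma-(c^k-c)\in L^\perp$. The vector $w^k(s^k-\kappa\mathbf 1)$ lies in $L$, so its distance from $L_J$ is $O(\sum_{j\notin J}w_j^k)$. By (b), there is a $\hat t^k=t^k+\eta_k$ with $w_J^k\hat t^k\in L_J$. Applying (5) to the subspace $L_J$ of $\mathbb R^J$ bounds $\hat t^k$ as required. ∎

We consider two sets of hypotheses.

**(C)** The function $f$ is convex and $C^3$ on an open convex set containing the feasible region. Either $H_k=\nabla^2f(x^k)$ for all $k$, or $H_k=0$ for all $k$.

**(A)** The function $f$ is real analytic on an open set containing the feasible region. The matrices $H_k$ are bounded and positive semidefinite.

A *multiplier* at a feasible point $x$ is a vector $s\in\nabla f(x)+L^\perp$ with $s\ge0$ and $s\cdot x=0$. The Karush–Kuhn–Tucker points are those that have a multiplier.

**Theorem 4.** *Assume (C) or (A). For both methods, every $\mu>0$ and every $\epsilon\in(0,1)$, the iterates converge to a point $x^\infty$, and $s^k$ converges to a multiplier $\sigma$ at $x^\infty$. Among all multipliers at $x^\infty$, $\sigma$ is the unique one whose components, sorted in increasing order, are lexicographically largest.*

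*Under (C), $x^\infty$ is a minimum point whose support contains that of every other minimum point, and $f(x^k)-f(x^\infty)=o(1/k)$.*

*Proof.* We first show that $s^k$ is bounded, that $h_k$ is bounded below, and that

$$f(x^k)-f(x^{k+1})\ge ah_kg_k^2. \tag{10}$$

Both methods remain in the initial level set. In the one-step method, (3) bounds $\delta^k$. Thus $c^k$ is bounded, and so is $s^k$ by (5). The first trial value of $\alpha$ is therefore bounded below. By (3) and Taylor's theorem, (2) holds for all $\alpha$ below a fixed threshold. Now (2) and (3) give (10).

In the exact method, $s^k$ is again bounded by (5). The inequality $R(x^{k+1}\mid x^k)\le R(x^k\mid x^k)$ reads

$$f(x^k)-f(x^{k+1})\ge\mu\sum_iw_i^k\big[(1+z_i)\ln(1+z_i)-z_i\big],\qquad z=s^k/\mu,$$

which also gives (10).

In both methods, then, $\sum_kg_k^2<\infty$. Moreover $x^{k+1}-x^k$ and $c^k-\nabla f(w^k)$ are $O(g_k)$.

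*Convergence of the costs under (C).* This step follows a familiar pattern; compare [20]. The set $\Gamma$ of limit points of $x^k$ is connected, and $f$ is constant on it. At each $\bar x\in\Gamma$, a limit of slacks supplies $\bar s\in\nabla f(\bar x)+L^\perp$ with $\bar x\bar s=0$. If $\bar x'\in\Gamma$ has the same support as $\bar x$, then $\nabla f(\bar x)\cdot(\bar x'-\bar x)=0$. Hence $\bar x'$ is an unconstrained minimum point of $f(x)-\nabla f(\bar x)\cdot x$, and $\nabla f(\bar x')=\nabla f(\bar x)$. The gradient thus takes finitely many values on $\Gamma$. By connectedness it takes only one, so $c^k$ converges.

*Convergence of the costs under (A).* We use the Łojasiewicz inequality of [3]. It states that if $F$ is subanalytic and continuous on its closed domain, then near each point $\bar z$ of the domain $|F(z)-F(\bar z)|^\theta\le C\operatorname{dist}(0,\partial F(z))$ for some $\theta<1$.

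Apply this to $F(z)=f(z^2)$ on $\{z:z^2\in M\}$. At $z=\sqrt{w^k}$ the domain is a manifold with normal space $zL^\perp$, so the distance is $O(g_k)$. Put $\Delta_k=f(x^k)-\lim_j f(x^j)$. Compactness of $\Gamma$ gives one $\theta\in(0,1)$ with $\Delta_{k+1}^\theta\le Cg_k$ for large $k$. Unless $g_k$ is eventually 0, (10) yields, as in [1],

$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge a\,g_k^2/g_{k-1}\ge a(2g_k-g_{k-1}).$$

Thus $\sum_kg_k<\infty$, and both $x^k$ and $c^k$ converge.

*The multiplier.* Lemmas 2 and 3 now show that $s^k\to\sigma\ge0$ and that $\sigma$ is a multiplier at every $\bar x\in\Gamma$. Let $\sigma+v$ be a different multiplier at $\bar x$. Then $v\in L^\perp$, so $v\cdot x^k=v\cdot\bar x=0$ for all $k$. Let $\theta=\min\{\sigma_i:v_i\ne0\}$. If $v_i\ge0$ whenever $\sigma_i=\theta$, Lemma 3(b) would make $v\cdot x^k$ eventually positive. Hence $\sigma+v$ shares every component of $\sigma$ below $\theta$ and has an additional component below $\theta$. Its sorted vector is lexicographically smaller.

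*The remaining claims under (C).* Every point of $\Gamma$ is now a minimum point. For any minimum point $x^*$, put

$$V_k=\sum_i\big[x_i^*\ln(x_i^*/x_i^k)-x_i^*+x_i^k\big].$$

Since $-\ln\phi(z)\le z+Cz^2$ on the relevant range,

$$V_{k+1}\le V_k+h_k\,c^k\cdot(x^*-w^k)+Ch_k^2\sum_ix_i^*(s_i^k)^2. \tag{11}$$

For large $k$ we have $c^k=\nabla f(z^k)+O(g_k^2)$, where $z^k=x^k+\delta^k$ for a Newton step and $z^k=w^k$ otherwise. Convexity and $z^k-w^k=O(g_k)$ give

$$c^k\cdot(x^*-w^k)\le f(x^*)-f(w^k)+Cg_k^2 .$$

First take $x^*\in\Gamma$. When $V_k$ is below a fixed threshold, $x^*\le Cw^k$, and the last term of (11) is $O(g_k^2)$. By (10), for a suitable $C$ the quantity $V_k+C[f(x^k)-f(x^*)]$ then falls by at least $h_k[f(w^k)-f(x^*)]$ in one step. This quantity tends to 0 along a subsequence, so it eventually stays below the threshold and decreases to 0. Hence $x^k\to x^*=x^\infty$. The decreasing sequence $f(x^k)-f(x^\infty)$ is summable and is therefore $o(1/k)$.

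Now let $x^*$ be any minimum point, and put $c=\nabla f(x^\infty)$. The function $f(x)-f(x^\infty)-c\cdot(x-x^\infty)$ is nonnegative and has a Lipschitz gradient near $x^\infty$. Together with $c\cdot(x^k-x^\infty)\ge0$, this gives

$$|\nabla f(x^k)-c|^2\le C[f(x^k)-f(x^\infty)].$$

Thus $\sum_k|c^k-c|^2<\infty$. Since $\sigma\cdot x^*=0$, Lemma 3(c) shows that the last term of (11) is summable. So $V_k$ is bounded, and $x_i^\infty>0$ whenever $x_i^*>0$. ∎

Under (C), all minimum points have the same multipliers. Thus $\sigma$ does not depend on the method or on $x^0$, $\mu$ or $\epsilon$.

Theorem 4 also covers the uncapped rule of Section 2.3 with $p=1$. Suppose that $c\cdot x$ is not constant on the feasible region. Then $\max_i(S_xc)_i$ is bounded away from 0 on the positive points of the level set. Otherwise there would be limits $\bar x$ and $\bar s\le0$ with $\bar x\bar s\in L$. Compactness of the level set would force the recession direction $-\bar x\bar s$ to vanish. Then $\bar x$, and hence the positive point $x^0$, would maximize $c\cdot x$, which is impossible. The cap $\alpha\le1$ is therefore inactive when $\mu$ is small.

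## 4. Rate of convergence to a boundary point

Define $\lambda_0(\tau)=e^\tau$, $\lambda_1(\tau)=\tau$ and $\lambda_{j+1}=\ln\lambda_j$. Put $\ell_0=1$ and $\ell_j=\lambda_1\cdots\lambda_j$. Given $\tau_k\to\infty$, say that a sequence $u^k$ has an *expansion of depth $d$* in $\tau_k$ if, for some $\beta>0$,

$$u^k=\sum_{j=0}^d\frac{u_j}{\ell_j(\tau_k)}+O\Big(\frac1{\ell_d(\tau_k)\lambda_d(\tau_k)^{\beta}}\Big).$$

Depth 0 means exponential convergence, and an expansion of depth $d$ is also one of depth $d+1$. For $d\ge1$, the definition says precisely that $\tau_k(u^k-u_0)$ has an expansion of depth $d-1$ in $\ln\tau_k$. Expansions of a given depth are preserved by functions that are smooth near the limit. They are also preserved by maxima, because any two of the finite sums are eventually ordered.

**Lemma 5.** *In Lemma 2, suppose that $(\tau_{k+1}-\tau_k)/h_k$ is bounded away from 0 and $\infty$. If $c^k$ has an expansion of depth $d$ in $\tau_k$, then so does $s^k$.*

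*Proof.* Use induction on $d$, and for fixed $d$ on $n$. Deleting a component as in Lemma 2 produces costs that are linear in $c^k$ and the deleted slack. It therefore suffices to expand the vector $t^k$ of Lemma 3. For $d=0$, Lemma 3(c) does so.

For $d\ge1$, that lemma gives $t^k=O(1/\tau_k)$. Put $y^k=x^k/\prod_{j<k}\phi(h_j\kappa)$, which lies in $M$. Its components in $J$ are $e^{o(\tau_k)}$, and the others are $\eta_k$. For $i\in J$,

$$y_i^{k+1}=y_i^k\big[1-\theta_k\big(t_i^k+O(\tau_k^{-2})\big)\big],\qquad \theta_k=h_k\frac{|\phi'(h_k\kappa)|}{\phi(h_k\kappa)} .$$

The ratio $\theta_k/h_k$ is bounded away from 0 and $\infty$.

The set $M_J$ is nonempty, since it contains either 0 or the limit points of $x^k$. Let $\hat y^k$ be the orthogonal projection of $y^k$ onto $M_J$. Projection changes $y^k$ by $\eta_k$ and its increments by $h_k\eta_k$. Hence $\hat y^k$ is eventually positive on $J$, and

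$$\hat y^{k+1}=\hat y^k(\mathbf 1-\theta_ku^k),\qquad u^k=t^k+O(\tau_k^{-2}). \tag{12}$$

Regard $\hat y^k$ as a scaled sequence of explicit type in $M_J$, with steps $\theta_k/\tau_k$ and slacks $\tau_ku^k$. Either it is bounded or $M_J=L_J$. Its steps are comparable to the increments of $\ln\tau_k$. By Lemma 3(c), its costs can be taken to be $\tau_k(c^k-c)_J+O(1/\tau_k)$, and these have an expansion of depth $d-1$ in $\ln\tau_k$. By induction, so do $\tau_ku^k$ and $\tau_kt^k$. ∎

It remains to expand the costs. We assume that on $M$, near $x^\infty$,

$$f(x)=\psi(Dx)+e\cdot x,\qquad \psi\in C^3,\qquad \nabla^2\psi(Dx^\infty)\text{ positive definite}, \tag{13}$$

for some matrix $D$ and vector $e$. Every linear or convex quadratic function has this form. So does every $C^3$ function whose Hessian at $x^\infty$ is positive definite on $L$; take $Dx$ to be coordinates on $M$. Costs matter only modulo $L^\perp$, so we may use (13) as the definition of $f$ near $x^\infty$.

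Put $H=\nabla^2f(x^\infty)$ and

$$B=\{i:x_i^\infty>0\},\qquad N=\{i:\sigma_i>0\},\qquad Z=\{i:x_i^\infty=\sigma_i=0\},$$

$$v=\sup\Big\{\sum_{i\in Z}d_i-\tfrac12d^tHd\ :\ d\in L,\ d_N=0,\ d_Z\ge0\Big\}. \tag{14}$$

**Lemma 6.** *Let $f$ be convex. Let a scaled sequence converge to a minimum point $x^\infty$ whose support contains that of every minimum point, and assume (13). Suppose that $c^k\to c=\nabla f(x^\infty)$ and*

$$c^k=\nabla f(x^k)+O(g_k)+\eta_k,\qquad f(x^{k+1})\le f(x^k)-ah_kg_k^2+h_k\eta_k. \tag{15}$$

*Then $\nabla f(x^k)$ and $c^k$ have expansions of depth $|Z|$ in $T_k$. If $Z$ is empty, then $g_k=\eta_k$. Otherwise $0<v<\infty$ and $T_k^2[f(x^k)-f(x^\infty)]\to v$.*

*Proof.* We use induction on $|Z|$. The idea is that $T_kx_Z^k$ satisfies the same hypotheses with the slower clock $\ln T_k$.

*Step 1: the size of the error.* Lemmas 2 and 3 give $s^k\to\sigma\ge0$ and $x_N^k=\eta_k$. The components in $J=B\cup Z$ are $e^{o(T_k)}$, and $w^k$ is comparable to $x^k$. Let $\hat x^k$ be the projection of $x^k$ onto $M_J$. Then $\hat x^k-x^k=O(|x_N^k|)$, and $\hat x^k$ is eventually positive on $J$.

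If $d\in L_J$, $d_Z\ge0$ and $Dd=0$, then $x^\infty+\theta d$ is a minimum point for small $\theta>0$, so $d_Z=0$. Since linear images of polyhedral cones are closed, it follows that

$$|d_Z|\le C|Dd|\qquad\text{for } d\in L_J,\ d_Z\ge0. \tag{16}$$

Let $W=\{d\in L_B:Dd=0\}$. Near $x^\infty$, every gradient of $f$ is orthogonal to $W$. Let $d^k$ be the component of $x^k-x^\infty$ orthogonal to $W$, and put $r_k=|d^k|$ and $\Delta_k=f(x^k)-f(x^\infty)$. We have

$$\Delta_k\ge a\big(|Dd^k|^2+|x_N^k|\big),\qquad r_k\le C\big(|Dd^k|+|x_Z^k|+|x_N^k|\big).$$

Applying (16) to $\hat x^k-x^\infty$ gives $r_k^2\le C\Delta_k$. Also $\nabla f(x^k)-c=O(r_k)$.

Convexity, (15), and the identity $c\cdot(w^ks^k)=\sigma\cdot(w^ks^k)=\eta_k$ give

$$ag_k^2\le[\nabla f(x^k)-c]\cdot(w^ks^k)+\eta_k. \tag{17}$$

Hence $g_k=O(r_k)+\eta_k$. By Lemma 3(c), the same bound holds for $s_J^k$.

For a lower bound on $g_k$, use convexity and the Cauchy–Schwarz inequality:

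$$\Delta_k\le\nabla f(x^k)\cdot d^k=s^k\cdot d^k+O(r_kg_k)+\eta_k\le Cg_k\big(r_k+|x_Z^k|^{1/2}\big)+\eta_k .$$

If $Z$ is empty, this gives $g_k^2\ge a\Delta_k-\eta_k$. Then (15) makes $\Delta_k$, $r_k$ and $g_k$ exponentially small, and the lemma follows.

If $Z$ is not empty, it gives $g_k^2\ge a\Delta_k^{3/2}-\eta_k$. For small $\beta$, the sequence $\Delta_k'=\Delta_k+e^{-\beta T_k}$ then satisfies $\Delta'_{k+1}\le\Delta'_k-ah_k(\Delta'_k)^{3/2}$. Therefore $\Delta_k=O(T_k^{-2})$, and

$$r_k=O(T_k^{-1}),\qquad s_J^k=O(T_k^{-1}),\qquad \operatorname{dist}(w^ks^k,L_B)=O(T_k^{-2}). \tag{18}$$

*Step 2: elimination of the positive components.* The Hessian $H$ is positive definite on $L_B\cap W^\perp$. For $x$ near $x^\infty$, let $\hat f(x)$ be the minimum of $f(x+d)$ over small $d$ in this subspace. Let $p_k$ be the projection of $\nabla f(x^k)$ onto $L_B$. Then $G_k=f(x^k)-\hat f(x^k)$ lies between two positive multiples of $|p_k|^2$.

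On the segment from $x^k$ to $x^{k+1}$, the vector $\nabla\hat f-c$ is orthogonal to $L_B$ and has size $O(T_k^{-1})$. Thus (18) gives $\hat f(x^{k+1})-\hat f(x^k)=O(h_kT_k^{-3})$. Since $s_B^k=O(g_k)$, the first part of (15) gives $p_k=O(g_k)+\eta_k$. The second part now yields

$$G_{k+1}\le(1-ah_k)G_k+O(h_kT_k^{-3}).$$

Hence $G_k=O(T_k^{-3})$ and $p_k=O(T_k^{-3/2})$. By (17) and (18), $ag_k^2\le C|p_k|g_k+O(T_k^{-3})$. So $g_k$ and $s_B^k$ are $O(T_k^{-3/2})$ as well.

Let $K=\{d_Z:d\in L_J\}$. For $z\in K$, let $\Lambda z$ minimize $d^tHd$ over $d\in L_J\cap W^\perp$ with $d_Z=z$. The map $\Lambda$ is linear, and $H\Lambda z\perp L_B$. Extend $\Lambda$ by 0 on $K^\perp$, and put $P=\Lambda^tH\Lambda$ and $z^k=\hat x_Z^k$.

Up to an error $\eta_k$, the vector $d^k-\Lambda z^k$ lies in $L_B\cap W^\perp$. The projection of $H(d^k-\Lambda z^k)$ onto $L_B$ is $p_k+O(T_k^{-2})$. Consequently,

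$$d^k=\Lambda z^k+O(T_k^{-3/2}),\qquad \nabla f(x^k)=c+H\Lambda z^k+O(T_k^{-3/2}). \tag{19}$$

The second formula also holds for $c^k$. Now $s^k\cdot\Lambda z=c^k\cdot\Lambda z$ and $c\cdot\Lambda z=0$ for every $z\in K$. It follows that

$$s_Z^k\in Pz^k+O(T_k^{-3/2})+K^\perp. \tag{20}$$

*Step 3: the change of clock.* Put $\xi^k=T_kz^k$, a bounded positive sequence in $K$, and let $\tilde h_k=\ln(T_{k+1}/T_k)$. The calculation of (12), with $\kappa=0$, gives $z^{k+1}=z^k[\mathbf 1-h_k(s_Z^k+O(T_k^{-2}))]$. Therefore

$$\xi^{k+1}=\xi^k(\mathbf 1-\tilde h_k\tilde s^k),\qquad \tilde s^k=T_ks_Z^k-\mathbf 1+O(T_k^{-1}).$$

By (20), this is a scaled sequence of explicit type with clock $\ln T_k$ and costs $\nabla\tilde f(\xi^k)+O(T_k^{-1/2})$, where

$$\tilde f(\xi)=\tfrac12\xi^tP\xi-\mathbf 1\cdot\xi .$$

The error $T_k^{-1/2}$ is exponentially small in the new clock. Since $\tilde h_k\to0$, Taylor's formula shows that both parts of (15) hold for $\tilde f$.

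By (16), $\tilde f$ attains its minimum on $\{\xi\in K:\xi\ge0\}$. The minimum is $-v$, and it is negative because $K$ contains a positive vector. For any minimum point $\xi^*$, inequality (11) becomes

$$V_{k+1}\le V_k-\tilde h_k[\tilde f(\xi^k)+v]+O(\tilde h_kT_k^{-1/2}).$$

The errors are summable. Thus $V_k$ converges for every $\xi^*$, and some limit point of $\xi^k$ is a minimum point. Taking that point as $\xi^*$ shows that $\xi^k$ converges to it. Call the limit $\xi^\infty$. Boundedness of $V_k$ for the other choices of $\xi^*$ shows that the support of $\xi^\infty$ contains that of every minimum point.

All hypotheses of the lemma therefore hold for $\xi^k$. Since $\xi^\infty\ne0$, the new set $Z$ is strictly smaller than the old one. By induction, $P\xi^k$ has an expansion of depth $|Z|-1$ in $\ln T_k$. So does $H\Lambda\xi^k$, because $P$ and $H\Lambda$ have the same null space. Formula (19) now gives the required expansions. It also gives $T_k^2\Delta_k\to\frac12(\xi^\infty)^tP\xi^\infty=v$. ∎

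**Theorem 7.** *Assume (C) with $H_k=\nabla^2f(x^k)$, and assume (13). For the exact method put*

$$h=\frac1\mu,\qquad \rho_i=\frac{\mu}{\mu+\sigma_i}.$$

*For the one-step method put*

$$\frac1h=\max\Big\{\mu,\ \frac{\max_j\sigma_j}{1-\epsilon}\Big\},\qquad \rho_i=1-h\sigma_i.$$

*Then there are constants $C_i>0$ and real numbers $a_{ij}$ such that every component satisfies*

$$x_i^k\sim C_i\,\rho_i^k\prod_{j=1}^{|Z|}\lambda_j(k)^{-a_{ij}}. \tag{21}$$

*The set $Z$ is empty if and only if some multiplier is positive on all zero components of $x^\infty$. There are two cases.*

*(a) If $Z$ is not empty, then $f(x^k)-f(x^\infty)\sim v/(hk)^2$, where $v>0$ is given by (14).*

*(b) If $Z$ is empty, then $x^k$ converges geometrically. If in addition $H$ is positive definite on $L$, then*

$$\max_{i\in N}\rho_i\ \le\ \limsup_k|x^k-x^\infty|^{1/k}\ \le\ \max\Big\{\omega,\ \max_{i\in N}\rho_i\Big\},$$

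*where*

$$\omega=\max_{0\ne d\in L_B}\Big[1-\frac{\mu h\,d^tHd}{d^tHd+\mu\sum_{i\in B}d_i^2/x_i^\infty}\Big]<1 .$$

*Empty maxima are taken to be 0.*

*Proof.* Theorem 4 and (10) verify the hypotheses of Lemma 6. Lemma 5 then gives $s^k$ an expansion of depth $|Z|$ in $T_k$.

In the one-step method, $\delta^k\to0$. By (3) and Taylor's theorem, the first trial step eventually satisfies (2). From then on,

$$1/h_k=\max\{\mu,\ \max_js_j^k/(1-\epsilon)\}.$$

For both methods, therefore, $h_k$ and $\ln(x_i^{k+1}/x_i^k)=\ln\phi(h_ks_i^k)$ have expansions of depth $|Z|$. Their limits are $h$ and $\ln\rho_i$.

In particular $T_k=hk+O(\ln k)$. For $j\ge1$, the difference $1/\ell_j(T_k)-1/[h\ell_j(k)]$ is thus $O(1/(k\ln^2k))$ and is summable. The remainder of an expansion is also summable, and

$$\sum_{m<k}\frac1{\ell_j(m)}=\ln\lambda_j(k)+\text{constant}+o(1).$$

Summing the expansion of $\ln(x_i^{k+1}/x_i^k)$ proves (21).

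The multipliers form a convex set, and $\sigma$ has the fewest zero components among them. Its support therefore contains the support of every multiplier. This proves the assertion about $Z$. Part (a) and the geometric convergence in (b) follow from Lemma 6.

For the bounds in (b), let $y^k$ be the projection of $x^k-x^\infty$ onto $L_B$. Let $H_B$ and $R_B$ be the operators on $L_B$ defined by the forms $d^tHd$ and $d^tHd+\mu\sum_{i\in B}d_i^2/x_i^\infty$. Project the relation $s^k-c^k\in L^\perp$ onto $L_B$ and linearize. For either method this gives

$$y^{k+1}=(I-\mu hR_B^{-1}H_B)\,y^k+o(|y^k|)+O(|x_N^k|).$$

In the norm defined by $R_B$, the displayed operator has norm $\omega$. Both bounds now follow from (21). ∎

At an interior minimum, $N$ and $Z$ are empty, $\mu h=1$, and $\omega$ is the largest value of Lange's Rayleigh quotient. For a linear program, Lemma 5 applies with depth 0, so $x_i^k\sim C_i\rho_i^k$ for every $i$.

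### 4.1. Example

Minimize

$$f(x)=\tfrac12\sum_{j=1}^n(x_j+\cdots+x_n)^2$$

over $x\ge0$, with no equality constraints. Here $x^\infty=\sigma=0$ and $H_{ij}=\min\{i,j\}$. The function $\tilde f(\xi)=f(\xi)-\mathbf 1\cdot\xi$ of Lemma 6 has its minimum at $(1,0,\dots,0)$, where its entire gradient vanishes. Thus $T_kx_1^k\to1$, and the next set $Z$ is $\{2,\dots,n\}$.

Minimizing the quadratic form over its first variable removes the term $j=1$ and leaves the same problem in $n-1$ variables. Repeating Step 3 gives, for both methods and every positive starting point,

$$x_1^k\sim\frac\mu k,\qquad x_2^k\sim\frac{\mu}{k\ln k},\qquad x_3^k\sim\frac{\mu}{k\ln k\,\ln\ln k},\qquad\dots,\qquad x_n^k\sim\frac{\mu}{\ell_n(k)}.$$

All $|Z|$ factors in (21) can therefore be needed, even for a strictly convex quadratic function.

## 5. Discussion

For the two algorithms studied here, degeneracy of the constraints does not threaten convergence. It only creates a choice among multipliers, and the iteration selects the one that makes the slowest component decay fastest, then the next slowest, and so on. Failure of strict complementarity is more serious. Under the hypotheses of Theorem 7, no choice of $\mu$ or $\epsilon$ then restores geometric convergence. The formulas also show a limit to tuning the one-step method. Once $\mu$ falls below $\max_j\sigma_j/(1-\epsilon)$, further reductions leave the factors $\rho_i$ and the constant in part (a) unchanged.

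Lemma 2 uses no objective function. It applies to any iteration of the form (4) that meets its hypotheses. Convexity and analyticity enter the proof of multiplier convergence only to show that the costs converge.

Our results are asymptotic and give no bound on the number of iterations before the limiting behavior sets in. They concern linear constraints only. We have also left open the exact rates when (13) fails, as it does for objectives that grow only quartically along a feasible direction.
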